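\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{ex}{Example}
\def\E{\mathbf{E}}
\def\Tr{\mathbf{Tr}\,}
\def\sym{\mathbb{S}}
\def\R{\mathbb{R}}
\def\K{\mathbb{K}}
\def\cU{\mathcal{U}}
\def\cP{\mathcal{P}}
\def\cH{\mathcal{H}}
\def\ii{\mathrm{i}}
\DeclareMathOperator{\re}{Re}

\title{Multi-Objective Linear Quadratic Team Optimization without Convexity:
The Exact Degree of Optimal Decisions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study static Gaussian teams that minimize a strictly convex quadratic cost
under $M$ constraints on expected quadratic forms. Linear decisions are known
to be optimal when the constraints are convex. We remove the convexity
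assumption. For arbitrary quadratic constraints, equalities included, every
feasible problem has an optimal decision that is a polynomial of degree at most
$\max\{1,\lfloor M/2\rfloor\}$ in the measurements, whatever the dimensions and
the number of players. In particular, affine decisions are optimal under any
three constraints. The degree is the best possible for every $M$. We also give
conditions under which a semidefinite program solves the nonconvex problem.
Finally, we show that in the worst case setting, polynomial decisions, and hence
linear ones, can fail to be optimal under two convex constraints.
\end{abstract}

\section{Introduction}
A team is a group of players who share one objective but act on different
measurements. The model goes back to Marschak \cite{marschak}. Radner
\cite{radner} proved that the optimal decisions are linear when the state is
Gaussian and the cost is quadratic and strictly convex, and Ho and Chu
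\cite{hochu} carried this over to partially nested dynamic teams. Gattami
\cite[Theorem 2]{gattami12} showed that linear decisions stay optimal under any
finite number of upper bounds on expected quadratic forms, provided that every
form is convex in the decisions. The extension to countably many players in
\cite{gattami15} has the same convexity assumption. Near-optimality of linear
decisions for non-Gaussian noise was studied in \cite{kulkarni}.

Convexity excludes natural requirements, such as a minimum power or a prescribed
correlation between two players. In centralized control, such constraints have
been handled by optimizing over covariance matrices and adding independent noise
to a linear controller \cite{gattami10,gattami14,gramlich}. In a team, that
construction calls for a noise source shared by the players, which the model does
not provide. Any coordination has to come from the measurements, and this can
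force the decisions to be nonlinear. The effect is visible with a single player.

\begin{ex}\label{ex:intro}
Let $x\sim\mathcal N(0,1)$ and $u=\mu(x)\in\R^2$. Minimize $\E|u|^2$ under the
five constraints
$$
\E u_1^2\ge1,\qquad \E u_2^2\ge 1,\qquad \E u_1u_2=\E xu_1=\E xu_2=0 .
$$
An affine decision that is uncorrelated with $x$ is constant, so no affine
decision is feasible. The quadratic decision $u=(1,(x^2-1)/\sqrt2)$ is feasible
and optimal.
\end{ex}

We determine exactly how much nonlinearity $M$ constraints can force. Set
$$
d(M)=\max\{1,\lfloor M/2\rfloor\}.
$$
Theorem \ref{thm:main} shows that an optimal decision exists and can be taken to
be a polynomial of degree at most $d(M)$. It needs no convexity of the
constraints, no constraint qualification and no randomization. Theorem
\ref{thm:sharp} shows that $d(M)$ cannot be lowered, even for a two-dimensional
state and scalar measurements and decisions. For odd $M$, one minimum power
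constraint together with $M-1$ convex constraints already requires the full
degree.

The nearest relatives of these results outside team theory are the rank bounds of
Barvinok \cite{barvinok} and Pataki \cite{pataki}, and their versions for
separable quadratic programs \cite{huang,kojima}. Those bounds concern a
semidefinite relaxation. For teams the natural relaxation can have a gap when
$M=3$, so we work with the nonconvex problem itself. When the players have a
measurement in common, the rank argument does apply, and it gives a degree of order
$\sqrt M$ (Theorem \ref{thm:sdp}). The linear growth of $d(M)$ is therefore caused
by decentralization. Low-degree polynomial strategies also appear in
non-interactive simulation \cite{de,ghazi}, where they are approximations and the
degree depends on the accuracy. Here the reduction is exact.

Whether linear decisions are optimal in the deterministic (worst case) problem
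was left open in \cite{gattami12}, and a positive answer is stated in
\cite[Theorem 4]{gattami15}. Section \ref{sec:det} gives an elementary
counterexample.

\section{Notation}
The symbols below are used in all sections.

\medskip
\begin{tabular}{ll}
$\sym^n$ & Real symmetric $n\times n$ matrices.\\
$A\succeq0$, $A\succ0$ & $A$ is positive semidefinite, positive definite.\\
$\Tr A$ & Trace of $A$.\\
$\mathcal N(0,X)$ & Gaussian law with mean zero and covariance $X$.\\
$|u|$, $\|u\|$ & Euclidean norm, and $\|u\|=(\E|u|^2)^{1/2}$.\\
$\K$ & Matrices $\mathrm{diag}(K_1,\dots,K_N)$ with $K_i\in\R^{m_i\times p_i}$.\\
$\cU$ & Square integrable team decisions.\\
$\cP_d$ & Team decisions that are polynomials of degree at most $d$.\\
$h_k$ & Hermite polynomials, $e^{\tau\xi-\tau^2/2}=\sum_k h_k(\xi)\tau^k/\sqrt{k!}$.\\
$u_i$, $u^{(k)}$ & Decision of player $i$, and Hermite component of $u$ of order $k$.\\
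$\ii$ & The imaginary unit.
\end{tabular}

\section{Linear Quadratic Gaussian Team Theory}\label{sec:lqg}
This section sets up the model and collects the facts about Hermite expansions
that we need. They are standard; see \cite{janson}.

The state is $x\sim\mathcal N(0,X)$ in $\R^n$. Player $i\in\{1,\dots,N\}$ measures
$y_i=C_ix\in\R^{p_i}$ and chooses $u_i=\mu_i(y_i)\in\R^{m_i}$, with $\mu_i$
measurable. Gaussian measurement noise can be included in $x$. We stack the $u_i$
into $u\in\R^m$ and the $C_i$ into $C$. The decisions with $\|u\|<\infty$ form the
Hilbert space $\cU$. Those for which every $\mu_i$ can be chosen as a polynomial
of degree at most $d$ form the finite-dimensional subspace $\cP_d$. For
$j=0,\dots,M$, let
\begin{equation}\label{eq:J}
J_j(u)=\E\begin{bmatrix}x\\u\end{bmatrix}^T
\begin{bmatrix}Q_j&S_j\\S_j^T&R_j\end{bmatrix}
\begin{bmatrix}x\\u\end{bmatrix},
\qquad
\begin{bmatrix}Q_j&S_j\\S_j^T&R_j\end{bmatrix}\in\sym^{n+m}.
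\end{equation}
Each $J_j$ is continuous on $\cU$. Writing $x$ as $X^{1/2}$ times a standard
Gaussian vector and absorbing $X^{1/2}$ into $C_i$, $Q_j$ and $S_j$ changes
neither the measurements nor the matrices $R_j$. We therefore assume that $X=I$.

Let $\cH_k$ be the space of scalar polynomials in $x$ of degree at most $k$ that
are orthogonal in $L^2$ to all polynomials of lower degree. For any orthonormal
basis $e_1,\dots,e_n$ of $\R^n$, the products $\prod_a h_{\alpha_a}(e_a^Tx)$ with
$\sum_a\alpha_a=k$ form an orthonormal basis of $\cH_k$, and
$L^2=\bigoplus_k\cH_k$. Let $\cU_k$ consist of the decisions whose entries all
lie in $\cH_k$.

\begin{prp}\label{prp:chaos}
We have $\cU=\bigoplus_{k\ge0}\cU_k$, $\cP_d=\bigoplus_{k\le d}\cU_k$ and
$\cU_1=\{KCx:K\in\K\}$. If $u=\sum_ku^{(k)}$ with $u^{(k)}\in\cU_k$, then
\begin{equation}\label{eq:split}
J_j(u)=J_j(u^{(1)})+\sum_{k\ne1}\E\,(u^{(k)})^TR_ju^{(k)} .
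\end{equation}
\end{prp}

\begin{proof}
Fix $i$ and choose the basis so that $e_1,\dots,e_r$ span the range of $C_i^T$.
Each of the vectors $y_i$ and $(e_1^Tx,\dots,e_r^Tx)$ is a linear function of the
other. The Hermite products in these $r$ variables are therefore polynomials in
$y_i$, and they form an orthonormal basis of the square integrable functions of
$y_i$. Those of degree $k$ lie in $\cH_k$. This proves the first sentence.
Equation \eqref{eq:split} holds because the spaces $\cH_k$ are orthogonal and the
entries of $x$ lie in $\cH_1$.
\end{proof}

If all $R_j\succeq0$, then \eqref{eq:split} gives $J_j(u^{(1)})\le J_j(u)$ for
every $j$, which recovers the optimality of linear decisions in
\cite{radner,gattami12}. For indefinite $R_j$ the other components cannot be
discarded. The next proposition relates components of different orders.

\begin{prp}\label{prp:descent}
Let $R\in\sym^m$, and suppose that $\E f^TRf<0$ for some $f\in\cU_D$. Then for
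every $k\in\{0,\dots,D\}$ there is $g\in\cU_k$ with $\E g^TRg<0$.
\end{prp}

\begin{proof}
Let $D\ge1$ and write $\partial_a=\partial/\partial x_a$. A partial derivative of
a polynomial in $C_ix$ is a polynomial in $C_ix$, so $\partial_af$ is a team
decision. Expand $f$ in the products $\prod_ah_{\alpha_a}(x_a)$ and use
$h_k'=\sqrt k\,h_{k-1}$. This shows that $\partial_af\in\cU_{D-1}$ and
$$
\sum_{a=1}^n\E\,(\partial_af)^TR\,\partial_af=D\,\E f^TRf<0 .
$$
Some term on the left is negative. The claim follows by induction.
\end{proof}

\section{Team Decision Problems with Nonconvex Constraints}
Write $J=(J_1,\dots,J_M)$, let $\Gamma\subseteq\R^M$ be closed, and consider
\begin{equation}\label{eq:main}
\begin{aligned}
\min_{u\in\cU}\quad&J_0(u)\\
\text{subject to}\quad&J(u)\in\Gamma .
\end{aligned}
\end{equation}
This covers the constraints $J_j(u)\le\gamma_j$ of \cite{gattami12}. An equality
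or a two-sided bound on $J_j$ also counts as one constraint. If $R_0\succ0$, the
quadratic form in $J_0$ is at least $c_1|u|^2-c_2|x|^2$ for some $c_1,c_2>0$.
Decisions outside $\cU$ then have infinite cost, and $J_0$ is bounded below and
has bounded sublevel sets in $\cU$.

\subsection{Optimality of Polynomial Decisions}

\begin{thm}\label{thm:main}
Let $R_0\succ0$, and let all other matrices in \eqref{eq:J} be arbitrary. For
every $u\in\cU$ there is $v\in\cP_{d(M)}$ such that
\begin{equation}\label{eq:dominate}
J_0(v)\le J_0(u),\qquad J_j(v)=J_j(u)\quad\text{for }j=1,\dots,M .
\end{equation}
Consequently, if \eqref{eq:main} is feasible, its minimum is attained by a
polynomial decision of degree at most $d(M)$. For $M\le3$ it is attained by an
affine decision.
\end{thm}

The proof replaces the constraints by a quadratic penalty, as in McShane's
derivation of the multiplier rule \cite{mcshane}. It then counts dimensions at a
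second-order optimal point, as is done for low-rank semidefinite programming
\cite{boumal}. The additional ingredient is a small charge that grows with the
Hermite order. By Proposition \ref{prp:descent}, this charge creates a direction
of negative curvature at every order below the highest one in use, and the
constraints have to block all of these directions.

\begin{proof}
Suppose first that $u\in\cP_T$ for some $T\ge1$, and put $b=J(u)$. For
$0<\varepsilon<1$, define on $\cP_T$
$$
F(g)=J_0(g)+\varepsilon\sum_{k=0}^Tk\|g^{(k)}\|^2+\frac1\varepsilon|J(g)-b|^2 .
$$
This function is continuous and coercive on a finite-dimensional space, so it has
global minimizers. Among them choose $f$ so that the set
$$
\mathcal I=\{k\ne1: f^{(k)}\neq0\}
$$
has as few elements as possible. Steps 1--3 show that $f\in\cP_{d(M)}$.

\medskip\noindent\emph{Step 1: Optimality conditions.}
Set $\lambda=2(J(f)-b)/\varepsilon$ and $R=R_0+\sum_{j=1}^M\lambda_jR_j$, and let
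\begin{align*}
L(g)&=J_0(g)+\varepsilon\sum_kk\|g^{(k)}\|^2+\lambda^TJ(g),\\
q(g,w)&=\sum_k\E\,(g^{(k)})^T(R+\varepsilon kI)w^{(k)} .
\end{align*}
Expanding the penalty gives, for all $w\in\cP_T$,
$$
F(f+w)-F(f)=L(f+w)-L(f)+\frac1\varepsilon|J(f+w)-J(f)|^2 .
$$
The last term is $O(\|w\|^2)$ as $w\to0$, so the derivative of $L$ vanishes at
$f$. Since $L$ is quadratic with second-order part $q$,
\begin{equation}\label{eq:exact}
0\le F(f+w)-F(f)=q(w,w)+\frac1\varepsilon|J(f+w)-J(f)|^2 .
\end{equation}
For $k\ne1$, equation \eqref{eq:split} shows that the derivative of $L$ at $f$ in
a direction $w\in\cU_k$ is $2q(f^{(k)},w)$. Different orders are orthogonal for
$q$, and hence
\begin{equation}\label{eq:kernel}
q(f^{(k)},w)=0\qquad\text{for all }k\ne1\text{ and }w\in\cP_T .
\end{equation}
Let $A:\cP_T\to\R^M$ be the derivative of $J$ at $f$. Again by \eqref{eq:split},
\begin{equation}\label{eq:A}
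(Aw)_j=2\,\E\,(f^{(k)})^TR_jw\qquad\text{for }w\in\cU_k,\ k\ne1 .
\end{equation}
If $Aw=0$, then $J(f+tw)-J(f)=O(t^2)$. Applying \eqref{eq:exact} to $tw$,
dividing by $t^2$ and letting $t\to0$, we obtain
\begin{equation}\label{eq:second}
Aw=0\quad\Longrightarrow\quad q(w,w)\ge0 .
\end{equation}

\medskip\noindent\emph{Step 2: The vectors $Af^{(k)}$, $k\in\mathcal I$, are
linearly independent.}
Suppose that $\sum_{k\in\mathcal I}\alpha_kAf^{(k)}=0$ with $\alpha\ne0$. After
multiplying $\alpha$ by a real number, we may assume that $\max_k\alpha_k=1$. Put
$$
g=f^{(1)}+\sum_{k\in\mathcal I}\sqrt{1-\alpha_k}\,f^{(k)} .
$$
By \eqref{eq:split} and \eqref{eq:A},
$J(g)=J(f)-\frac12\sum_k\alpha_kAf^{(k)}=J(f)$. By \eqref{eq:kernel},
$q(g-f,g-f)=0$. Thus \eqref{eq:exact} shows that $g$ also minimizes $F$. It has
fewer nonzero components of order $k\ne1$ than $f$, which contradicts the choice
of $f$.

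\medskip\noindent\emph{Step 3: Counting.}
If $f\in\cP_1$, there is nothing to prove. Otherwise let $D\ge2$ be the largest
order with $f^{(D)}\ne0$. Since $q(f^{(D)},f^{(D)})=0$, we have for $0\le k<D$
$$
\E\,(f^{(D)})^T(R+\varepsilon kI)f^{(D)}=-\varepsilon(D-k)\|f^{(D)}\|^2<0 .
$$
Proposition \ref{prp:descent}, applied to the matrix $R+\varepsilon kI$, gives
$$
g_k\in\cU_k\quad\text{with}\quad q(g_k,g_k)<0,\qquad k=0,\dots,D-1 .
$$
By \eqref{eq:second}, $Ag_k\ne0$. For $k\ne1$, this forces $f^{(k)}\ne0$ by
\eqref{eq:A}. Hence $\mathcal I=\{0,2,3,\dots,D\}$, which has $D$ elements.

We claim that the $2D$ vectors $Af^{(k)}$, $k\in\mathcal I$, and $Ag_k$,
$0\le k<D$, are linearly independent. Suppose that $Aw=0$ for
$$
w=\sum_{k\in\mathcal I}\alpha_kf^{(k)}+\sum_{k=0}^{D-1}\beta_kg_k .
$$
By \eqref{eq:second}, \eqref{eq:kernel} and the orthogonality of different orders,
$$
0\le q(w,w)=\sum_{k=0}^{D-1}\beta_k^2\,q(g_k,g_k).
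$$
So $\beta=0$, and then $\alpha=0$ by Step 2. The $2D$ vectors lie in $\R^M$, so
$2D\le M$ and $f\in\cP_{d(M)}$.

\medskip\noindent\emph{Step 4: Passing to the limit.}
Write $f_\varepsilon$ for $f$. The inequality $F(f_\varepsilon)\le F(u)$ gives
$$
J_0(f_\varepsilon)+\frac1\varepsilon|J(f_\varepsilon)-b|^2\le J_0(u)+\varepsilon T\|u\|^2 .
$$
Thus $f_\varepsilon$ is bounded and $J(f_\varepsilon)\to b$ as $\varepsilon\to0$.
Since $\cP_{d(M)}$ is finite-dimensional, a subsequence converges to some
$v\in\cP_{d(M)}$, and $v$ satisfies \eqref{eq:dominate}.

Now let $u\in\cU$ be arbitrary. Apply the result just proved to
$\sum_{k\le T}u^{(k)}$ to get $v_T\in\cP_{d(M)}$. These truncations converge to
$u$, so $J(v_T)\to J(u)$ and $\limsup_TJ_0(v_T)\le J_0(u)$. The sequence $v_T$ is
therefore bounded, and any limit point satisfies \eqref{eq:dominate}.

Finally, \eqref{eq:dominate} shows that \eqref{eq:main} has the same infimum over
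$\cP_{d(M)}$ as over $\cU$. The feasible set in $\cP_{d(M)}$ is nonempty and
closed, and $J_0$ is coercive, so the infimum is attained.
\end{proof}

Taking $J_0(u)=\|u\|^2$ gives a statement with no assumption on the matrices.

\begin{cor}\label{cor:range}
For any $M$ functionals $J=(J_1,\dots,J_M)$ of the form \eqref{eq:J}, we have
$J(\cU)=J(\cP_{d(M)})$.
\end{cor}

\noindent\textbf{Remark:} If $R_0$ is not positive definite, apply Corollary
\ref{cor:range} to the $M+1$ functionals $J_0,\dots,J_M$. Problem \eqref{eq:main}
then has the same infimum over $\cP_{d(M+1)}$ as over $\cU$, and it has a
minimizer in $\cP_{d(M+1)}$ whenever it has one at all.

\subsection{Sharpness of the Degree}
Degree one is needed even without constraints, as the cost $\E(u-x)^2$ with $y=x$
shows. For $1\le M\le3$, affine cannot be replaced by linear: if two players have
independent measurements, then the constraint $\E u_1u_2\ge1$ is met by constants
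and by no linear decision. The next theorem deals with all $M\ge4$.

\begin{thm}\label{thm:sharp}
Let $D\ge2$. Consider $N=D+2$ players with scalar decisions, where
$$
x\sim\mathcal N(0,I_2),\qquad y_l=x_1+l\,x_2\quad(l=1,\dots,N),\qquad J_0(u)=\|u\|^2 .
$$
\begin{itemize}
\item[(a)] There are $2D$ constraints $J_j(u)=\gamma_j$ that are satisfied by a
decision in $\cP_D$ and by no decision in $\cP_{D-1}$.
\item[(b)] For every $\rho>1$ there are $2D$ constraints $J_j(u)\le\gamma_j$ such
that the optimal value satisfies $0<p^\star<\infty$ and every feasible decision in
$\cP_{D-1}$ costs more than $\rho p^\star$.
\item[(c)] Statement \textup{(b)} also holds with $2D+1$ inequality constraints,
of which $2D$ have $R_j\succ0$ and the last is a lower bound on $\E|u|^2$.
\end{itemize}
\end{thm}

The idea is to interpolate the decisions as a function of the player index and to
evaluate the interpolant at the complex index $\ii$. This attaches a complex
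number $a_k$ to each order $k$. The equations $a_k^2=0$ can then be imposed one
after another, with two real constraints each.

\begin{proof}
\emph{Step 1: The functionals.}
For $u\in\cU$, let $U(s)$ be the polynomial in $s$ of degree at most $D+1$ with
$U(l)=u_l$ for $l=1,\dots,N$. Its coefficients are fixed real linear combinations
of the $u_l$. In particular, there are real numbers $\omega_l$ such that
$\sum_l\omega_lP(l)$ is the coefficient of $s^{D+1}$ in every polynomial $P$ of
degree at most $D+1$. Define
$$
Z(u)=\E\Big(\sum_l\omega_lu_l\Big)^2,\qquad V(u)=\E|U(\ii)|^2,\qquad
\ell(u)=\re\E\,x_1U(\ii).
$$
Define complex numbers $G_j(u)$ by expanding a polynomial in $t$ around $t=\ii$:
$$
\E\,U(\ii)U(t)=\sum_{j=0}^{D+1}G_j(u)(1+\ii t)^j .
$$
The functionals $Z$ and $V$, and the real and imaginary parts of the $G_j$, have
the form $\E u^TRu$ with $R\in\sym^N$. The functional $\ell$ has the form
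$2\E x^TSu$. All of them are of type \eqref{eq:J}.

\medskip\noindent\emph{Step 2: Decisions with $Z(u)=0$.}
For complex $s$, put
$$
H_k(s)=\sum_{a=0}^k\binom ka^{1/2}s^a\,h_{k-a}(x_1)h_a(x_2).
$$
By orthonormality, $\E H_k(s)H_{k'}(t)$ equals $(1+st)^k$ if $k=k'$, and zero
otherwise. For real $s$, the generating function of the $h_k$ gives
$$
H_k(s)=(1+s^2)^{k/2}\,h_k\!\left(\frac{x_1+sx_2}{\sqrt{1+s^2}}\right).
$$
Hence any $u\in\cP_D$ has components $u_l^{(k)}=P_k(l)H_k(l)$, for unique real
polynomials $P_0,\dots,P_D$ of degree at most $D+1$.

Suppose that $Z(u)=0$. Then every Hermite coefficient of $\sum_l\omega_lu_l$
vanishes, that is,
$$
\sum_l\omega_l\,l^aP_k(l)=0\qquad\text{for }0\le a\le k\le D .
$$
If $P_k$ had degree $\nu>D-k$, the equation with $a=D+1-\nu$ would say that its
leading coefficient is zero. So $\deg P_k\le D-k$. It follows that
$\sum_kP_k(s)H_k(s)$ has degree at most $D$ in $s$. It takes the values $u_l$ at
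the nodes, so it equals $U(s)$. With $a_k=P_k(\ii)$, we get
\begin{equation}\label{eq:forms}
\E\,U(\ii)U(t)=\sum_{k=0}^Da_kP_k(t)(1+\ii t)^k,\qquad
V(u)=\sum_{k=0}^D2^k|a_k|^2,\qquad \ell(u)=\re a_1 .
\end{equation}
The first identity shows that, for $0\le j\le D$,
\begin{equation}\label{eq:tri}
a_k=0\text{ for all }k<j\quad\Longrightarrow\quad G_j(u)=a_j^2 .
\end{equation}

\medskip\noindent\emph{Step 3: Proof of \textup{(a)}.}
Let $\Phi_1,\dots,\Phi_{2D-1}$ be the functional $\ell$ together with the real and
imaginary parts of $G_j$ for $0\le j\le D-1$, $j\ne1$. Each is homogeneous of
degree one or two, so
$$
\mathcal Z=\{u\in\cP_{D-1}:\Phi_1(u)=\dots=\Phi_{2D-1}(u)=0\}
$$
is a closed cone. Let $\mathcal S$ be the compact set of $u\in\mathcal Z$ with
$\|u\|=1$.

Define $u^\star\in\cP_D$ by $u_l^\star=H_D(l)$. Since $H_D(s)$ has degree $D$ in
$s$, we have $Z(u^\star)=0$. For this decision $a_D=1$ and $a_k=0$ for $k<D$.
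Therefore $V(u^\star)=2^D$, while $\ell,G_0,\dots,G_{D-1}$ all vanish at
$u^\star$. Set $c=(1+\|u^\star\|^2)/2^D$.

Take $u\in\mathcal S$ with $Z(u)=0$. By \eqref{eq:tri}, $G_0(u)=0$ gives $a_0=0$,
and then $G_1(u)=a_1^2$. Since $\re a_1=\ell(u)=0$,
$$
-\re G_1(u)=|a_1|^2\ge0 .
$$
If this number is zero, then $a_1=0$, and \eqref{eq:tri} gives
$a_2=\dots=a_{D-1}=0$ in turn. Also $a_D=0$, because $u\in\cP_{D-1}$. In that case
$V(u)=0$ by \eqref{eq:forms}, and $cV(u)-\|u\|^2=-1$. Proposition
\ref{prp:penalty} in the Appendix thus provides $\kappa_1>0$ such that
$$
cV(u)-\|u\|^2+\kappa_1\re G_1(u)<0\qquad\text{on }\mathcal S\cap\{Z=0\}.
$$
A second application, on $\mathcal S$ and with the nonnegative function $Z$,
provides $\kappa_2>0$ such that
$$
\Theta(u)=cV(u)-\|u\|^2+\kappa_1\re G_1(u)-\kappa_2Z(u)
$$
is negative on $\mathcal S$. Since $\Theta$ is homogeneous of degree two,
\begin{equation}\label{eq:theta}
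\Theta\le0\ \text{ on }\mathcal Z,\qquad\text{whereas}\qquad\Theta(u^\star)=1 .
\end{equation}
The $2D$ constraints $\Phi_1=\dots=\Phi_{2D-1}=0$ and $\Theta=1$ prove (a).

\medskip\noindent\emph{Step 4: Proof of \textup{(b)} and \textup{(c)}.}
Put $\Phi_{2D}=-(\Phi_1+\dots+\Phi_{2D-1})$. For $\delta>0$, impose
\begin{equation}\label{eq:ineq}
\Phi_j(u)-\delta(\Theta(u)-1)\le0,\qquad j=1,\dots,2D .
\end{equation}
The decision $u^\star$ is feasible. Adding the inequalities gives $\Theta(u)\ge1$,
which keeps $u$ away from zero. So $0<p^\star\le\|u^\star\|^2$.

We claim that for small $\delta$, no $u\in\cP_{D-1}$ with
$\|u\|^2\le\rho\|u^\star\|^2$ satisfies \eqref{eq:ineq}. Otherwise a sequence of
such decisions, with $\delta\to0$, has a limit point in $\cP_{D-1}$ at which
$\Theta\ge1$ and every $\Phi_j\le0$. The $\Phi_j$ sum to zero, so they all vanish
there. This contradicts \eqref{eq:theta} and proves (b).

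For (c), keep this $\delta$ and impose $\|u\|^2\ge\|u^\star\|^2$ together with
$$
\Phi_j(u)-\delta(\Theta(u)-1)+\beta(\|u\|^2-\|u^\star\|^2)\le0,\qquad j=1,\dots,2D .
$$
For large $\beta>0$, these $2D$ constraints have $R_j\succ0$. The new feasible set
contains $u^\star$ and is contained in the set defined by \eqref{eq:ineq}, so the
same conclusion holds.
\end{proof}

\section{Computation of Optimal Team Decisions}
Theorem \ref{thm:main} turns \eqref{eq:main} into a quadratic program with $M$
constraints and at most $\sum_im_i\binom{p_i+d(M)}{d(M)}$ real unknowns. For fixed
$M$, this number is polynomial in the dimensions. The program is nonconvex in
general, but in two cases a semidefinite program can be solved in its place.

Suppose that each constraint is $J_j(u)\le\gamma_j$ or $J_j(u)=\gamma_j$. For
$K\in\K$ and $Y\in\sym^m$, let
$\hat J_j(K,Y)=\Tr Q_j+2\Tr(S_jKC)+\Tr(R_jY)$. The team version of the covariance
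formulation in \cite{gattami10,gramlich} is
\begin{equation}\label{eq:sdp}
\begin{aligned}
\min_{K\in\K,\ Y\in\sym^m}\quad&\hat J_0(K,Y)\\
\text{subject to}\quad&\big(\hat J_1(K,Y),\dots,\hat J_M(K,Y)\big)\in\Gamma,\qquad
\begin{bmatrix}I&C^TK^T\\KC&Y\end{bmatrix}\succeq0 .
\end{aligned}
\end{equation}
We say that the players have a \emph{common measurement} if there is a unit vector
$e$ such that $\xi=e^Tx$ is a linear function of each $y_i$. The following proof
adapts the rank reduction of \cite{barvinok,pataki}.

\begin{thm}\label{thm:sdp}
Let $R_0\succ0$ and let \eqref{eq:sdp} be feasible. Problems \eqref{eq:main} and
\eqref{eq:sdp} have the same value in each of the following cases.
\begin{itemize}
\item[(a)] $M\le2$.
\item[(b)] The players have a common measurement. In this case there is an optimal
decision of degree at most $\max\{1,r_M\}$, where $r_M$ is the largest integer $r$
with $r(r+3)/2\le M$.
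\end{itemize}
\end{thm}

\begin{proof}
A feasible $u$ gives a feasible point of \eqref{eq:sdp} with the same cost, through
$KCx=u^{(1)}$ and $Y=\E uu^T$. It remains to realize an optimal point of
\eqref{eq:sdp} by a decision.

Write $L=KC$. Since $R_0\succ0$ and $Y\succeq LL^T$, the feasible sublevel sets are
compact in the variables $(L,Y)$, so the minimum is attained. Choose a minimizer
for which the rank $r$ of $Y-LL^T$ is smallest, and write $Y-LL^T=BB^T$ with
$B\in\R^{m\times r}$. For $\Delta\in\sym^r$ and $z\in\R^r$, set
$$
L_t=L+tBze^T,\qquad Y_t=Y+t\,(B\Delta B^T+Bze^TL^T+Lez^TB^T).
$$
In case (a) we allow only $z=0$, so that $e$ plays no role. In both cases $L_t$ has
the form $K_tC$ with $K_t\in\K$, and
$$
Y_t-L_tL_t^T=B(I+t\Delta-t^2zz^T)B^T .
$$
The pair $(\Delta,z)$ has $r(r+1)/2$ free parameters in case (a), and $r(r+3)/2$ in
case (b). If this number exceeds $M$, some nonzero pair keeps
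$\hat J_1,\dots,\hat J_M$ constant in $t$. Small values of $t$ of either sign are
then feasible, so the affine function $\hat J_0$ is constant in $t$ as well. The
matrix $I+t\Delta-t^2zz^T$ is positive definite at $t=0$, but not for all real $t$.
At some $t$ it is therefore positive semidefinite and singular, which contradicts
the choice of $r$.

Thus $r\le1$ in case (a), and $r\le r_M$ in case (b). If $r=0$, take $u=Lx$.
Otherwise take
$$
u=Lx+B\eta,\qquad\eta=(1,h_2(\xi),\dots,h_r(\xi))^T,
$$
where $\eta=1$ if $r=1$. This is a team decision of degree at most $\max\{1,r\}$.
From $\E\eta\eta^T=I$ and $\E\eta x^T=0$ we get $\E ux^T=L$ and $\E uu^T=Y$. Hence
$J_j(u)=\hat J_j(K,Y)$ for all $j$.
\end{proof}

\noindent\textbf{Remark:} The degree in (b) is also exact. Let one player observe a
scalar $x$ and choose $u\in\R^r$, $r\ge2$, under the $r(r+3)/2$ constraints
$\E uu^T=I$ and $\E xu=0$. For $d\ge1$, the polynomials of degree at most $d$ that
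are orthogonal to $x$ form a space of dimension $d$. So degree $r$ is necessary and
sufficient.

The next example shows that (a) does not extend to $M=3$, although affine decisions
are still optimal there by Theorem \ref{thm:main}.

\begin{ex}
Let $x\sim\mathcal N(0,I_3)$ and $y_i=x_i$. Minimize
$\E|u|^2+\E(u_1+u_2+u_3)^2$ subject to $\E u_i^2\ge1$ for $i=1,2,3$. The value of
\eqref{eq:sdp} is $3$, attained at $K=0$, $Y_{ii}=1$ and $Y_{ij}=-1/2$ for $i\ne j$.
A feasible decision of cost $3$ would have $\E u_i^2=1$ and $u_1+u_2+u_3=0$. The
$u_i$ are independent, so they would be constants equal to $\pm1$, which cannot sum
to zero. The team minimum is attained, and is therefore larger than $3$.
\end{ex}

\section{Deterministic Team Problems with Convex Constraints}\label{sec:det}
In the deterministic problem, the quadratic inequalities have to hold for every
$x$. For a single worst case cost that is strictly convex in $u$, linear decisions
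are optimal \cite{gbr}. With additional constraints, there is no analogue of Theorem
\ref{thm:main}. The example uses only the familiar fact that the midrange minimizes
the largest distance to a set of numbers.

\begin{prp}\label{prp:det}
Let one player observe $x\in\R^3$ and choose $\mu(x)\in\R$. The problem
$$
\begin{aligned}
\inf_\mu\ \sup_{x\ne0}\quad&\frac{(\mu(x)-x_1)^2}{|x|^2}\\
\textup{subject to}\quad&(\mu(x)-x_j)^2\le\tfrac12|x|^2\quad\text{for all }x,\quad j=2,3,
\end{aligned}
$$
has value $1/2$. Its value over linear decisions is $3/2$, and so is its value over
all decisions that are differentiable at the origin.
\end{prp}

\begin{proof}
The decision $\mu(x)=\frac12(\max_ax_a+\min_ax_a)$ satisfies
$$
|\mu(x)-x_j|\le\tfrac12\big(\max_ax_a-\min_ax_a\big)\le|x|/\sqrt2,\qquad j=1,2,3 .
$$
At $x=(1,-1,0)$, the constraint with $j=2$ forces any feasible decision to be
nonpositive, so the ratio is at least $1/2$. Hence the value is $1/2$.

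Let $e_1,e_2,e_3$ be the standard basis. A linear decision $k^Tx$ is feasible
exactly when $|k-e_2|\le1/\sqrt2$ and $|k-e_3|\le1/\sqrt2$. Since
$|e_2-e_3|=\sqrt2$, this means that $k=(e_2+e_3)/2$, and the cost is
$|k-e_1|^2=3/2$. Finally, a feasible $\mu$ has $\mu(0)=0$. If it is differentiable
at the origin, then $x\mapsto\lim_{t\to0}\mu(tx)/t$ is linear, feasible and no more
costly than $\mu$.
\end{proof}

\noindent\textbf{Remark:} The three inequalities $(u-x_j)^2-|x|^2/2\le0$ are
strictly convex in $u$. They have a common solution $u=\mu(x)$ and no common linear
solution. This answers the question in \cite{gattami12} in the negative, and shows
that \cite[Theorem 4]{gattami15} does not hold as stated. The proof given there
produces a gain for each nonnegative combination of the inequalities, but that gain
may depend on the combination.

\section{Conclusions}
Without convexity of the constraints, Gaussian team problems still have optimal
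decisions in an explicit finite-dimensional space. The degree required in the worst
case is exactly $\max\{1,\lfloor M/2\rfloor\}$. It drops to about $\sqrt{2M}$ when
the players have a common measurement, and the problem then becomes a semidefinite
program. In the deterministic setting, no polynomial degree suffices. Our lower
bound uses $\lfloor M/2\rfloor+2$ players, and we have not determined the exact
degree when the number of players is fixed and $M$ grows.

\section*{Appendix}
\subsection*{Penalties on compact sets}
The proof of Theorem \ref{thm:sharp} uses the compactness argument behind the
Finsler--Debreu lemma \cite{debreu}, in the following form.

\begin{prp}\label{prp:penalty}
Let $\varphi$ and $\psi$ be continuous real functions on a compact set
$\mathcal S$. Suppose that $\psi\ge0$, and that $\varphi<0$ wherever $\psi=0$. Then
there is $\kappa>0$ such that $\varphi-\kappa\psi<0$ on $\mathcal S$.
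\end{prp}

\begin{proof}
The relatively open sets $\{\varphi-\kappa\psi<0\}$ increase with $\kappa$ and cover
$\mathcal S$. By compactness, one of them equals $\mathcal S$.
\end{proof}

\end{document}
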